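\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\tbs}{\tilde{\mathbf{s}}}

\title{Gaussian Process Classification with Privileged Information:\\
What Empirical Bayes Learns from a Good Teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{learning using privileged information}, a teacher sees features that are hidden from the final classifier. The soft-label-transferred Gaussian process (SLT-GP) receives the teacher's soft labels through a task similarity $\rho$, which is tuned together with the length scale by empirical Bayes. We determine what this procedure converges to for the Gaussian kernel and uniform inputs. As the sample size and then the dimension grow, it fits a probit regression of each hard label on its own soft label, and it predicts by substituting the conditional mean of the soft label. The selected $\rho$ can therefore tend to one even when the two tasks are opposite. There are distributions on which the teacher is Bayes optimal, standard Gaussian process classification is almost always right, and SLT-GP is almost always wrong. In every fixed dimension, a perfect teacher turns SLT-GP into the nearest-neighbor rule. We also prove that a simple lower bound on the length scale restores consistency.
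\end{abstract}

\section{Introduction}

\textit{Learning using privileged information}~\cite{vapnik} concerns features that are available only during training. In generalized distillation~\cite{lopez}, a teacher converts these features into soft labels for a student. Kamesawa, Sato, and Sugiyama~\cite{kss} built the soft-label-transferred Gaussian process (SLT-GP) on this idea. It couples a soft-labeling task to Gaussian process classification (GPC) through a task similarity $\rho\in[0,1]$, as in the transfer model of~\cite{cao}. The hyperparameters maximize the conditional marginal likelihood $Z=p(\mathbf y|\bs,X)$.

The purpose of $\rho$ is to protect the student from misleading soft labels, and its estimate is proposed in~\cite{kss} as an index of the effect of the privileged information. However, the PAC-Bayesian bound offered there for this tuning rule has an additive constant that does not decrease with the sample size. In the experiments of~\cite{kss}, the selected $\rho$ was also systematically too large. We therefore ask: \emph{what does the selected task similarity measure, and which classifier does it produce?}

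Table~\ref{tab:summary} gives our answer. The two tasks share their inputs, so $Z$ scores the prediction of $y_i$ with $s_i$ in hand. At a short length scale the model can read $s_i$ directly. Empirical Bayes then rewards the part of the soft label that \emph{cannot} be predicted from the input, although this part is missing at test time.

\begin{table}[h]
\centering
\caption{Limits of SLT-GP tuned by empirical Bayes.}\label{tab:summary}
\makebox[\linewidth]{
\begin{tabular}{cccc}
\toprule
 & Section~\ref{sec:limit} & Section~\ref{sec:floor} & Section~\ref{sec:perfect}\\
\midrule
Soft labels & convergent, bounded & any, of controlled norm & from a perfect teacher\\
Length scale & free & bounded below & free\\
Dimension & large & any & any\\
Classifier & mean imputation & Bayes classifier & nearest neighbor\\
Error & can approach $1$ & Bayes error & Cover--Hart limit\\
\bottomrule
\end{tabular}}
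\end{table}

It is known that very predictive privileged features can hurt. Yang et al.~\cite{yang} explain this by increased variance in a linear model, and Ortiz-Jimenez et al.~\cite{ortiz} observe it in neural networks. Collier et al.~\cite{collier} advocate marginalizing privileged features instead of imputing them. Bokov et al.~\cite{bokov} use PAC-Bayes bounds to separate the gain in marginal likelihood from the gain after deployment. Hvarfner et al.~\cite{hvarfner} show that task correlations are poorly estimated from small samples, and Lotfi et al.~\cite{lotfi} discuss general gaps between marginal likelihood and generalization. To our knowledge, no earlier work identifies the limit of a tuned transfer classifier of this kind. The failures that we find persist with unlimited data and an optimal teacher.

Our analysis uses the idea that a high-dimensional kernel matrix is close to a multiple of the identity plus a low-rank matrix~\cite{karoui,liang,ghorbani}. Those works treat sample sizes polynomial in the dimension. We prove a version that is uniform over all length scales and lets the sample size grow first.

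\section{Formulation}

In this section, we recall the model of~\cite{kss} and fix our notation. We study its exact posterior and marginal likelihood, not their expectation propagation approximations.

\subsection{Preliminary}

The pairs $(x_i,y_i)$, $i\le n$, are i.i.d., with $x$ uniform on $[0,1]^d$ and $y\in\{\pm1\}$. We assume throughout that $\eta(x)=P(y=1|x)$ lies in $[\eta_0,1-\eta_0]$ for some $\eta_0>0$. The covariance function is
\[
k(x,x')=\kappa\exp\left(-\|x-x'\|^2/(2l^2)\right)
\]
with a fixed amplitude $\kappa>0$, and $K$ is its Gram matrix on $X=(x_1,\dots,x_n)$. For a function $h$, we write $h(X)=(h(x_i))_{i\le n}$.

The loss $\ell=-\log\Phi$ is positive and decreasing. It satisfies $0<\ell''<1$, and hence $(\ell')^2\le2\ell$. For $t\in\R^n$, put
\[
L(t)=\sum_i\ell(y_it_i),\qquad \xi(t)=-\nabla L(t),\qquad O=\{z:y_iz_i>0\text{ for all }i\}.
\]
The law $\N(\sigma t,\sigma^2I)$ gives $O$ the mass $e^{-L(t)}$. Conditioned on $O$, it becomes a product measure $Q_{t,\sigma}$ with mean $\sigma(t+\xi(t))$ and variances at most $\sigma^2$.

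\subsection{Marginal likelihood and inference}

SLT-GP has two latent functions $f_S,f_T\sim\mathcal{GP}(0,k)$ with cross-covariance $\rho k$. It models $\bs$ as $f_S(X)$ plus standard normal noise. It models $\mathbf y$ as the signs of a vector $z$, which is $f_T(X)$ plus independent standard normal noise. With $S=K(K+I)^{-1}$, the law of $z$ given $\bs$ is $\N(\mu,\Sigma)$, where
\[
\mu=\rho S\bs,\qquad \Sigma=I+(1-\rho^2)K+\rho^2S\preceq I+K.
\]
Thus $Z=P(z\in O)$, and we write $F=-\log Z$. Standard GPC is the case $\rho=0$.

Let $\bar z$ be the posterior mean of $z$, and let $\alpha=\Sigma^{-1}(\bar z-\mu)$. By Gaussian conditioning, the posterior mean of $f_T$ is $\hat f=\sum_ia_ik(\cdot,x_i)$, where
\begin{equation}\label{eq:a}
a=\rho(K+I)^{-1}\bs+(I-\rho^2S)\alpha,\qquad
\hat f(X)=\mu+(\Sigma-I)\alpha=\bar z-\alpha.
\end{equation}
The classifier is $\operatorname{sign}\hat f$. \emph{Empirical Bayes} selects any $(\hat l,\hat\rho)\in(0,\infty)\times[0,1]$ whose value $\hat F$ is within $1$ of $\inf F$. The \emph{GPC teacher} of~\cite{kss} takes $\bs$ to be the posterior mean of GPC on the privileged inputs $x_i^*$. We give it a Gaussian kernel of fixed amplitude, whose length scale is either fixed or tuned by empirical Bayes.

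We need three standard inequalities:
\begin{gather}
F\ge\tfrac12\|\alpha\|^2,\qquad
F\ge L(\hat f(X))+\tfrac12\alpha^\top(\Sigma-I)\alpha,\label{eq:basic}\\
\log P(z+v\in O)\ge-F+\alpha^\top v-\tfrac12\|v\|^2\qquad(v\in\R^n).\label{eq:shift}
\end{gather}
Indeed, $F$ is the Kullback--Leibler divergence of the posterior of $z$ from its prior. It also equals the posterior mean of $L(f_T(X))$ plus the corresponding divergence for $f_T(X)$. The Donsker--Varadhan formula with a linear test function, together with Jensen's inequality, gives~\eqref{eq:basic}. A Gaussian change of mean and Jensen's inequality give~\eqref{eq:shift}. Also, multiplying a Gaussian density by a log-concave function does not increase the covariance~\cite{bl}. The posterior variances of $z_i$ and $f_T(x_i)$ are therefore at most $1+\kappa$.

\subsection{Conventions}

The symbols $o(\cdot)$ are understood in probability, uniformly over the hyperparameters under consideration. The letters $c,C$ denote positive constants. For vectors, we write
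\[
v\approx v'\ \text{ if }\ \|v-v'\|^2=o(n),\qquad
v\sim v'\ \text{ if }\ \sum_i\min\{1,(v_i-v_i')^2\}=o(n).
\]
A random function $h$ tends to zero \emph{in measure} if $\int\min\{1,|h|\}\,dx=o(1)$.

Let $x_{n+1},\dots,x_{2n}$ be fresh inputs, and let $K^+$ be the Gram matrix of all $2n$ inputs. We fix a \emph{grid} of at most $n^5$ length scales in $[n^{-4},n^2]$ that includes the endpoints and has logarithmic spacing at most $n^{-4}$. We round each $l$ up to the grid, or down to $n^2$ if $l>n^2$. With probability tending to one, all inputs are at least $n^{-3}$ apart. Since $|\partial k/\partial\log l|\le\kappa$, rounding then changes $K^+$ and $K$ by at most $Cdn^{-3}$ in operator norm.

\section{Limit of empirical Bayes}\label{sec:limit}

In this section, we consider teachers whose soft labels converge. We make two assumptions.
\begin{itemize}
\item[(S1)] There are i.i.d.\ triples $(x_i,y_i,\ts_i)$ with $|\ts_i|\le B$ such that $\bs\approx\tbs$ for each $d$. The variable $\ts$ is not a function of $x$.
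\item[(S2)] The conditional distribution of $(y,\ts)$ given $x$, viewed as a random measure, has the same law for every $d$.
\end{itemize}
For example, (S2) holds if the labels depend in a fixed way on finitely many coordinates. The teacher may be trained on the student's sample.

Consider probit regression on the soft label with a free intercept function:
\[
b_\beta(x)=\arg\min_b\E[\ell(y(\beta\ts+b))|x],\qquad
\psi(\beta)=\E\,\ell\big(y(\beta\ts+b_\beta(x))\big).
\]
In particular, $b_0=\Phi^{-1}(\eta)$, and $\psi(0)$ is the conditional entropy of $y$ given $x$. The function $\psi$ is strictly convex, because $\ell$ is and $\ts$ is not a function of $x$. With $m(x)=\E[\ts|x]$, define
\[
\beta_\kappa=\frac{\kappa}{\sqrt{(1+\kappa)(1+2\kappa)}},\quad
\beta_*=\mathop{\arg\min}_{0\le\beta\le\beta_\kappa}\psi(\beta),\quad
b_*=b_{\beta_*},\quad g=b_*+\beta_*m.
\]

\begin{theorem}\label{thm:main}
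Assume (S1) and (S2). As $n\to\infty$ and then $d\to\infty$, the following hold in probability.
\begin{itemize}
\item[(a)] $\hat F/n\to\psi(\beta_*)$.
\item[(b)] $\hat\rho\ge\beta_*-o(1)$. If $\beta_*=\beta_\kappa$, then $\hat\rho\to1$.
\item[(c)] If $b_*$ is not the zero function, then $\hat f-\hat c\,g\to0$ in measure, for random numbers $\hat c$ in a fixed compact subset of $(0,\infty)$.
\end{itemize}
For standard GPC with a tuned length scale, (a) and (c) hold with $\beta_*$ replaced by $0$.
\end{theorem}

Here a quantity $W$ tends to zero if $\lim_d\limsup_nP(|W|>\epsilon)=0$ for every $\epsilon>0$.

The limit $g$ is the fitted probit score with the missing soft label replaced by its conditional mean. Adding a function of $x$ to $\ts$ changes none of $\psi$, $\beta_*$, and $g$. These limits thus ignore the regression function $m$ of the soft-labeling task, which is the object that the model was designed to transfer. What matters is the residual dependence: $\beta_*>0$ exactly when
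\[
-\psi'(0)=\E\left[\frac{\Phi'(b_0(x))}{2\eta(x)(1-\eta(x))}\operatorname{Cov}(\ts,y|x)\right]>0.
\]

Call the teacher \emph{calibrated} if $P(y=1|x,\ts)=\Phi(\ts)$. Then the unconstrained minimizer of $\psi$ is $1>\beta_\kappa$, so $\hat\rho\to1$. The same is true for the soft labels $\ts-m(x)$, whose regression function is zero, and for $\ts-2m(x)$, whose regression function is reversed. The effect on the classifier can be as bad as possible.

\begin{corollary}\label{cor:wrong}
Let $T:[0,1]^r\to\{\pm1\}$ be measurable and let $0<\epsilon<1$. For every sufficiently large $d$, there is a distribution of $(x,x^*,y)$ whose Bayes classifier is $T$, applied to the first $r$ coordinates of $x$, with the following properties. The soft labels of the GPC teacher converge to $\Phi^{-1}(P(y=1|x,x^*))$. For all large $n$, with probability at least $1-\epsilon$, standard GPC has error at most $\epsilon$, whereas SLT-GP has
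\[
\hat\rho\ge1-\epsilon,\qquad \hat F/n\le\epsilon,\qquad\text{error}\ge1-\epsilon.
\]
\end{corollary}

\textbf{Proof of Corollary~\ref{cor:wrong}.}
Let $x^*=M_1T(x)$ with probability $1-p$, and let $x^*=-M_2T(x)$ otherwise. Let $P(y=1|x,x^*)=\Phi(x^*)$. Choose $p,M_1>0$ so that $p+\Phi(-M_1)$ and its binary entropy are below $\epsilon/2$. Then $T$ is the Bayes classifier, and both its error and $\psi(0)$ are below $\epsilon/2$.

At a fixed length scale, the teacher's prior on its four latent values has full support. Its negative log marginal likelihood is therefore at most $n\E\ell(yx^*)+o(n)$, and by~\eqref{eq:basic} so is $L(\bs)$. The vector $\bs$ is constant on each of the four cells. The average loss on a cell is convex and converges to a function with unique minimizer $x^*$. Hence (S1) holds with $\ts=x^*$, and $\beta_*=\beta_\kappa$.

By symmetry, $b_*=bT$ for a number $b$. This number minimizes a sum of two strictly convex functions, with minimizers $(1-\beta_\kappa)M_1$ and $-(1-\beta_\kappa)M_2$. Thus $b\le(1-\beta_\kappa)M_1$, and
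\[
Tg\le M_1-\beta_\kappa pM_2<0
\]
for large $M_2$. At zero, the derivative of the first function is a negative constant, while that of the second tends to zero as $M_2\to\infty$. So $b\ne0$ for large $M_2$, and Theorem~\ref{thm:main} applies. \qed

\medskip
\textbf{Proof of Theorem~\ref{thm:main}.}
It suffices to prove convergence as $d\to\infty$ along every sufficiently fast sequence $n=n(d)$. Put
\[
A=\kappa n(2\pi l^2)^{d/2},\qquad l_n=n^{-1/(2d)}.
\]
We include in the grid both $l_n$ and the length scale with $A=d$. The following three lemmas are proved in the Appendix.

\begin{lemma}\label{lem:spec}
There are $\delta=\delta_d\to0$ and deterministic $\nu_l\in[0,\kappa]$ such that, with probability tending to one, the following holds for every grid point $l$. All but at most $\delta n$ eigenvalues of $K^+$, and of $K$, lie within $\delta$ of $\nu_l$. We can take $\nu_l=0$ if $l>l_n$, and $\nu_l=\kappa$ if $A=d$.
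\end{lemma}

\begin{lemma}\label{lem:eig}
Let $h$ be measurable and bounded uniformly in $d$. Uniformly over $l\le l_n$,
\[
\|Kh(X)-(\kappa+A)h(X)\|=(1+A)\,o(\sqrt n).
\]
Consequently, $(K+I)^{-1}h(X)\approx h(X)/(1+\kappa+A)$.
\end{lemma}

For the third lemma, put $t^\beta=\beta\tbs+b_\beta(X)$ and
\[
D(t,t')=\sum_i\min\{1,(t_i-t_i')^2\}+\|\xi(t)-\xi(t')\|^2.
\]

\begin{lemma}\label{lem:sub}
For $\beta\in[0,1]$, the value $b_\beta(x)$ is uniformly bounded and $B$-Lipschitz in $\beta$. The following hold uniformly over polynomially many subspaces of dimension $o(n)$, where $U\subset\R^n$ is determined by $X$ and $V\subset\R^{2n}$ is a permutation-equivariant function of $x_1,\dots,x_{2n}$.
\begin{itemize}
\item[(i)] If a vector has bounded entries that are independent and centered given $X$, then its projection on $U$ has norm $o(\sqrt n)$.
\item[(ii)] If $\beta\in[0,1]$ and $t\approx\beta\tbs+u$ with $u\in U$, then
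$L(t)\ge n\psi(\beta)+cD(t,t^\beta)-o(n)$.
\item[(iii)] If $v\in V$ and $(v_i)_{i\le n}\sim0$, then $(v_i)_{i>n}\sim0$.
\end{itemize}
The lemma also holds for fixed $d$. Part (iii), and part (ii) with $\beta=0$, need no assumption on the soft labels.
\end{lemma}

Given $(l,\rho)$, let $\nu$ be the value in Lemma~\ref{lem:spec} at the rounded length scale. Let $U$ and $V$ be the spans of the exceptional eigenvectors of $K$ and $K^+$ at that scale, and let $\Pi$ project on $U$. Define
\[
\theta=\frac{\nu}{1+\nu},\qquad \sigma^2=1+\nu-\rho^2\nu\theta,\qquad \beta=\frac{\rho\theta}{\sigma}.
\]
Then $\beta\le\rho$ and $\beta^2\le\theta^2/(1+\theta)\le\beta_\kappa^2$. The value $\beta_\kappa$ is attained only at $(\nu,\rho)=(\kappa,1)$.

On $U^\perp$, the matrices $S$ and $\Sigma$ act as $\theta I$ and $\sigma^2I$, up to an error $2\delta$ in operator norm. In particular, $\mu\approx\sigma\beta\tbs+u$ for some $u\in U$. The exceptional eigenvalues of $\Sigma$ are at least $1$ and have sum $O(n)$. By concavity their logarithms sum to at most $\delta n\log(C/\delta)$, so
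\begin{equation}\label{eq:det}
\log\det\Sigma=n\log\sigma^2+o(n).
\end{equation}
For $l\le l_n$, set $w=1-(1+\nu)/(1+\kappa+A)\in[0,1]$. Applying Lemma~\ref{lem:sub}(i) to $\tbs-m(X)$ and Lemma~\ref{lem:eig} to $m$ gives
\begin{equation}\label{eq:mean}
(K+I)^{-1}\bs\approx\frac{\tbs-w\,m(X)}{1+\nu},\qquad
\mu\approx\sigma\beta\tbs+\frac{\rho w}{1+\nu}m(X).
\end{equation}
For $l>l_n$, set $w=1$.

\emph{Step 1: an upper bound on $\hat F$.}
Take $A=d$ and a fixed $\rho<1$, so that $\nu=\kappa$ and $w\to1$. Let $Q=Q_{t^\beta,\sigma}$ have covariance $\Gamma$, and let $\xi=\xi(t^\beta)$. Since $Q$ is supported on $O$,
\begin{align*}
F\le\mathrm{KL}[Q\|\N(\mu,\Sigma)]
={}&L(t^\beta)+\tfrac12\log\det(\Sigma/\sigma^2)
+\tfrac12\operatorname{tr}\Gamma(\Sigma^{-1}-\sigma^{-2}I)\\
&+\tfrac12v^\top\Sigma^{-1}v-\tfrac12\|\xi\|^2,
\end{align*}
where $v=\sigma(t^\beta+\xi)-\mu$. The determinant and trace terms are $o(n)$.

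By~\eqref{eq:mean}, $v\approx\sigma\xi+h(X)$ with $h=\sigma b_\beta-\rho m/(1+\kappa)$. Since $\Sigma\succeq(1-\rho^2)(K+I)$, Lemma~\ref{lem:eig} gives $h(X)^\top\Sigma^{-1}h(X)=o(n)$. The vector $\xi$ is centered given $X$, by the definition of $b_\beta$, so Lemma~\ref{lem:sub}(i) gives $\Sigma^{-1}\xi\approx\sigma^{-2}\xi$. Hence $F\le n\psi(\beta)+o(n)$. As $\rho$ varies, $\beta$ covers $[0,\beta_\kappa)$, and therefore
\begin{equation}\label{eq:upper}
\hat F\le n\psi(\beta_*)+o(n).
\end{equation}
From now on, all quantities refer to $(\hat l,\hat\rho)$. We write $t^*=t^{\beta_*}$ and $\xi^*=\xi(t^*)$.

\emph{Step 2: the matching lower bound.}
Let $\Lambda$ be the matrix $\Sigma\Pi$ computed at the rounded length scale, and let $\tau^2=\sigma^2+2\delta$. Then $\Sigma\preceq\tau^2I+\Lambda$, and the latter matrix also satisfies~\eqref{eq:det}. Thus the densities obey
\begin{equation}\label{eq:dom}
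\N(\cdot\,|\mu,\Sigma)\le e^{o(n)}\N(\cdot\,|\mu,\tau^2I+\Lambda).
\end{equation}
The matrix $\Lambda$ is invertible on $U$. Let $\bar u$ attain
\[
J=\min_{u\in U}\left[L((\mu+u)/\tau)+\tfrac12u^\top\Lambda^{-1}u\right].
\]
Put $\bar t=(\mu+\bar u)/\tau$ and $\bar\alpha=\xi(\bar t)/\tau$, so that $\bar u=\Lambda\bar\alpha$. We use~\eqref{eq:dom} and bound $L$ below by its tangent at $\bar t$. For every $v\in\R^n$, this gives
\begin{equation}\label{eq:tangent}
\begin{split}
\log P(z+v\in O)&\le\log\E_{u\sim\N(0,\Lambda)}e^{-L((\mu+v+u)/\tau)}+o(n)\\
&\le-J+\bar\alpha^\top v+o(n).
\end{split}
\end{equation}
Taking $v=0$ and using Lemma~\ref{lem:sub}(ii), we obtain
\[
\hat F+o(n)\ge J\ge n\psi(\beta)+cD(\bar t,t^\beta)+\tfrac12\bar\alpha^\top\Lambda\bar\alpha-o(n).
\]
Compare this with~\eqref{eq:upper}. Both $\hat F$ and $J$ equal $n\psi(\beta_*)+o(n)$, and strict convexity gives $\beta\to\beta_*$. This proves (a) and (b). The comparison also gives
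\begin{equation}\label{eq:stab}
\bar t\sim t^*,\qquad \bar\alpha\approx\xi^*/\sigma,\qquad \bar\alpha^\top\Lambda\bar\alpha=o(n).
\end{equation}
Finally, \eqref{eq:shift} and~\eqref{eq:tangent} with $v=\alpha-\bar\alpha$ yield $\|\alpha-\bar\alpha\|^2=o(n)$. Hence $\alpha\approx\xi^*/\sigma$.

\emph{Step 3: the posterior mean of $z$.}
Let $\chi$ clip a number to $[-H,H]$, and let $q_i(t_i)$ be the mean of $\chi(z_i)$ under $Q_{t,\tau}$. Then $|q_i|\le H$ and $|q_i'|=|\operatorname{Cov}(\chi(z_i),z_i)|/\tau\le\tau$. For $\epsilon>0$ and arbitrary signs $e_i$, set
\[
G=\Big\{z:\sum_ie_i\big(\chi(z_i)-q_i(t_i^*)\big)>\epsilon n\Big\}.
\]
By~\eqref{eq:dom} and (a), the posterior probability of $G$ is at most
\[
e^{n\psi(\beta_*)+o(n)}\sup_{t\in(\mu+U)/\tau}e^{-L(t)}Q_{t,\tau}(G)
\le e^{o(n)}\sup_te^{-cD(t,t^\beta)}Q_{t,\tau}(G).
\]
If $D(t,t^\beta)\le\epsilon'n$ for a small enough $\epsilon'=\epsilon'(\epsilon,H)$, then $\sum_i|q_i(t_i)-q_i(t_i^*)|\le\epsilon n/2$. Hoeffding's inequality then makes $Q_{t,\tau}(G)$ exponentially small. For all other $t$, the factor $e^{-cD}$ is exponentially small. So the posterior probability of $G$ tends to zero, uniformly in the signs. Choosing the signs suitably gives
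\[
\sum_i|\E_{\rm post}\chi(z_i)-q_i(t_i^*)|=o(n).
\]

The numbers $q_i(t_i^*)$ are bounded independently of $H$. If a variable $W$ has bounded variance and bounded $\E\chi(W)$, then for large $H$ its mean is bounded, and $|\E W-\E\chi(W)|\le\E W^2/H\le C/H$. We apply this under both the posterior and $Q_{t^*,\tau}$, and let $H\to\infty$. The result is $\bar z\sim\sigma(t^*+\xi^*)$.

\emph{Step 4: new inputs.}
We have $\Pi\xi^*\approx0$ by Lemma~\ref{lem:sub}(i). Equations~\eqref{eq:a} and~\eqref{eq:mean} now give
\[
\hat f(X)\sim\sigma t^*+\frac{\sigma^2-1}{\sigma}\xi^*,\qquad
\nu a\approx\sigma\beta\big(\tbs-w\,m(X)\big)+\frac{\sigma^2-1}{\sigma}\xi^*.
\]
The second relation is trivial if $l>l_n$, because then $\nu=\beta=0$ and $\sigma=1$. Subtracting, we get
\[
\hat f(X)-\nu a\sim g_w(X),\qquad\text{where } g_w=\sigma(b_*+\beta_*w\,m).
\]
Since $\|a\|=O(\sqrt n)$, Lemma~\ref{lem:spec} gives
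\[
(\hat f(x_i))_{i\le2n}=K^+(a,0)\approx\nu(a,0)+v\quad\text{for some }v\in V.
\]
Enlarge $V$ by the vectors of values of $b_*$ and $m$. Lemma~\ref{lem:sub}(iii), applied to $v-(g_w(x_i))_{i\le2n}$, shows that $\hat f\sim g_w$ on the fresh inputs. These inputs are independent of $\hat f$ and $g_w$, so $\hat f-g_w\to0$ in measure.

\emph{Step 5: the value of $w$.}
Only $l\le l_n$ needs attention. By~\eqref{eq:mean} and~\eqref{eq:stab}, $\bar u\sim h_w(X)$, where $h_w=\sigma b_*-\rho w\,m/(1+\nu)$. Let $e$ be the sign vector of $\bar u$. Since $\Lambda\preceq2I+K$ and $K$ has nonnegative entries, Lemma~\ref{lem:eig} with $h=1$ gives $e^\top\Lambda e\le C(1+A)n$. By Cauchy--Schwarz and~\eqref{eq:stab},
\[
\sum_i|\bar u_i|=e^\top\Lambda\bar\alpha=\sqrt{1+A}\;o(n).
\]
Now $1-w\le C/(1+A)$, and $h_w$ lies in a bounded two-parameter family. Hence $(1-w)\int|h_w|\,dx\to0$.

If $b_*$ is not a nonnegative multiple of $m$, then $\int|h_w|\,dx$ is bounded below, uniformly in $d$ by (S2). So $w\to1$, and (c) holds with $\hat c=\sigma$. Otherwise $b_*=c_0m$ with $c_0>0$, and $g_w=\hat c\,g$ with $\hat c=\sigma(c_0+\beta_*w)/(c_0+\beta_*)$.

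For standard GPC, the same proof applies with $\rho=\beta=0$. \qed

\section{A lower bound on the length scale}\label{sec:floor}

In this section, we show that the task similarity does protect the student once short length scales are excluded. The dimension is fixed, and the soft labels may depend on the training data in any way.

\begin{theorem}\label{thm:floor}
Suppose that $\|\bs\|^2\le nB_n^2$ with probability tending to one, where $B_n\ge1$. Restrict empirical Bayes to $l\ge l_0$, where $l_0=l_0(n)\le1$ and $nl_0^d/B_n^{d/2}\to\infty$. Then $\hat F/n\to\psi(0)$ in probability and $\hat f\to\Phi^{-1}(\eta)$ in measure. In particular, the error tends to the Bayes error.
\end{theorem}

For soft labels of bounded mean square, as in Corollary~\ref{cor:wrong}, any $l_0\le1$ with $nl_0^d\to\infty$ is enough.

\medskip
\textbf{Proof of Theorem~\ref{thm:floor}.}
Partition the cube into $\lceil1/r\rceil^d$ cells of side at most $r$. In the reproducing kernel Hilbert space (RKHS), project each $k(\cdot,x_i)$ on the span of the kernel functions at the cell centers. Each squared residual is at most $\kappa dr^2/l^2$. So the number of eigenvalues of $K^+$, or of $K$, that exceed $\lambda$ is at most
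\begin{equation}\label{eq:part}
\lceil1/r\rceil^d+2n\kappa dr^2/(\lambda l^2).
\end{equation}
Let $\omega=n^{2/d}l_0^2/B_n\to\infty$, and take $r^2=n^{-2/d}\omega^{1/3}$ and $\lambda=\omega^{-1/3}/B_n$. Then~\eqref{eq:part} is $o(n)$ for all $l\ge l_0$. Let $U$ and $V$ be the spans of the corresponding eigenvectors at the rounded length scale. Rounding changes the matrices by $o(1/B_n)$, since $B_n\le n^2$ for large $n$.

If $F\le n$, then $\|a\|\le CB_n\sqrt n$ by~\eqref{eq:a} and~\eqref{eq:basic}. Hence $Ka$ and $K^+(a,0)$ lie within $o(\sqrt n)$ of $U$ and $V$. By~\eqref{eq:basic} and Lemma~\ref{lem:sub}(ii),
\begin{equation}\label{eq:smooth}
F\ge n\psi(0)+cD(\hat f(X),b_0(X))-o(n)\qquad\text{whenever }l\ge l_0\text{ and }F\le n.
\end{equation}

For the reverse bound, take $\rho=0$ and $l=1$. The RKHS is dense in the continuous functions on a compact set~\cite{steinwart}, and its closure is the support of the prior~\cite{vv}. So for every continuous $h$ and every $\epsilon>0$,
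\[
F\le\sum_i\ell(y_ih(x_i)-\epsilon)+O(1).
\]
Approximating $b_0$ by $h$ gives $\hat F\le n\psi(0)+o(n)$. Now~\eqref{eq:smooth} gives the limit of $\hat F/n$ and shows that $\hat f(X)\sim b_0(X)$. Lemma~\ref{lem:sub}(iii) transfers this to fresh inputs as in Step 4. \qed

\section{Perfect teachers}\label{sec:perfect}

We return to an unrestricted length scale. When the privileged information determines the label, empirical Bayes fails in every dimension, and the limiting classifier is again explicit.

\begin{theorem}\label{thm:nn}
Fix $d\ge1$ and $0<\gamma<1$. Suppose that, with probability tending to one,
\begin{equation}\label{eq:perfect}
\max_i|s_i|\le n^{o(1)},\qquad L(\bs)\le n^{1-\gamma}.
\end{equation}
Then $\hat F/n\to0$ in probability. For a fresh input $x$, the sign of $\hat f(x)$ equals the label of the nearest training input with probability tending to one. Condition~\eqref{eq:perfect} holds for the GPC teacher whenever the two classes have disjoint compact supports in a Euclidean space of privileged inputs.
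\end{theorem}

The expected error therefore tends to the nearest-neighbor limit $2\E[\eta(1-\eta)]$~\cite{cover,dgl}. This exceeds the Bayes error unless $\eta=1/2$ almost everywhere, even though the marginal likelihood reports a loss of zero.

\medskip
\textbf{Proof of Theorem~\ref{thm:nn}.}
\emph{The teacher.}
By density, the teacher's RKHS at a fixed length scale contains a function $h$ with $yh(x^*)\ge1$ almost surely. Shift the prior by $Mh$ and use the result as a variational distribution. This bounds the teacher's negative log marginal likelihood by $Cne^{-M^2/C}+CM^2$, which is $O(\log n)$ for a suitable $M$. Let $K^*$ and $\alpha^*$ be the teacher's versions of $K$ and $\alpha$. By~\eqref{eq:basic}, both $L(\bs)$ and $\alpha^{*\top}K^*\alpha^*$ are $O(\log n)$. Since $\bs=K^*\alpha^*$, Cauchy--Schwarz gives $\max_is_i^2=O(\log n)$.

\emph{An upper bound on $\hat F$.}
For $\rho=1$ and $l\to0$, we have $K\to\kappa I$ and $F\to L(\beta_\kappa\bs)$. Since $\ell(t)\le e^{-t^2/2}$ for $t\ge0$, an index with $y_is_i\ge\sqrt{\gamma\log n}$ contributes at most $n^{-\beta_\kappa^2\gamma/2}$. By~\eqref{eq:perfect}, there are at most $n^{1-\gamma/2+o(1)}$ other indices, and each contributes at most $\log2+\ell(y_is_i)$. Hence
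\begin{equation}\label{eq:small}
\hat F\le n^{1-\gamma_1},\qquad\gamma_1=\beta_\kappa^2\gamma/4.
\end{equation}
Put $\epsilon=\gamma_1/(d^2+5d+4)$. Since $\psi(0)>0$, inequality~\eqref{eq:smooth} excludes $n\hat l^d\ge n^\epsilon$.

\emph{Intermediate length scales.}
Suppose that $l=\hat l$ satisfies $n^{-\epsilon}\le nl^d\le n^\epsilon$. With probability tending to one, every ball of radius $r$ contains at most $C(nr^d+\log n)$ inputs. So with $N=n^{2\epsilon}$, we have $\|K+I\|\le N$ and $\sum_j\|\nabla_xk(x,x_j)\|\le N/l$ for all $x$.

We localize the inverse by polynomial approximation, as in~\cite{demko}. In the series
\[
(K+I)^{-1}=N^{-1}\sum_{j\ge0}\big(I-(K+I)/N\big)^j,
\]
discard the terms with $j>N\log^2n$, and delete the entries of $K$ at distances above $l\log n$. The error is smaller than any power of $1/n$. The resulting matrix has norm at most $2$. Its $i$th row is supported within distance $lN\log^3n$ of $x_i$, hence on at most $n^{(2d+2)\epsilon}$ indices. Thus $\|(K+I)^{-1}\bs\|_\infty\le n^{(d+2)\epsilon}$, and
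\[
|\mu_i-\mu_j|\le n^{(d+4)\epsilon}\|x_i-x_j\|/l.
\]

Partition the cube into cells whose side is of order $n^{-(1+\epsilon)/d-(d+5)\epsilon}$. Then $\mu$ varies by $o(1)$ within each cell. Let $R$ count the cells that contain exactly two inputs, with opposite labels. Its mean is at least $cn^{1-(d^2+5d+1)\epsilon}$, and its fluctuations are $O(\sqrt n)$ by bounded differences. By~\eqref{eq:a}, \eqref{eq:basic}, and~\eqref{eq:small},
\[
\|\hat f(X)-\mu\|^2\le2\|K\|\hat F\le2n^{1-\gamma_1+2\epsilon}=o(R).
\]
So the two values of $\hat f$ differ by at most $1$ in at least half of these cells. Each such cell contributes at least $\ell(1/2)$ to $L(\hat f(X))$. This gives $\hat F\ge cR$, contradicting~\eqref{eq:small}. Therefore $n\hat l^d\le n^{-\epsilon}$ with probability tending to one.

\emph{The classifier.}
Let $x_i$ be the nearest input to $x$, and let $r_1<r_2$ be the two smallest distances from $x$. The pair $n^{1/d}(r_1,r_2)$ converges in law to the corresponding distances in a Poisson process. So $r_1$ and $r_2-r_1$ exceed $n^{-1/d}/\log n$ with probability tending to one. For $j\ne i$, both $k(x_i,x_j)$ and $k(x,x_j)/k(x,x_i)$ are then smaller than any power of $1/n$. The vectors $\bs$, $\alpha$, and $a$ have polynomially bounded norms, so
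\begin{gather*}
\hat f(x)=k(x,x_i)(a_i+o(1)),\qquad \hat f(x_i)=\kappa a_i+o(1),\\
a_i=\frac{\hat\rho s_i}{1+\kappa}+\Big(1-\frac{\hat\rho^2\kappa}{1+\kappa}\Big)\alpha_i+o(1).
\end{gather*}

Only $O(n^{1-\gamma})$ indices have $y_js_j<0$, and with probability tending to one every Voronoi cell has volume $O(\log n/n)$. We may therefore assume that $y_is_i\ge0$. By~\eqref{eq:a}, $\alpha_i$ is the posterior mean of $z_i-f_T(x_i)$, so
\[
y_i\alpha_i=\E_{\rm post}\big[-\ell'(y_if_T(x_i))\big].
\]
If $y_ia_i\le1$, then Chebyshev's inequality gives $y_if_T(x_i)\le C$ with posterior probability at least $1/2$, and hence $y_i\alpha_i\ge c$. In either case, $y_ia_i$ is bounded below by a positive constant. Thus $\hat f(x)$ has the sign $y_i$. \qed

\section{Conclusion}

We obtained three results on SLT-GP tuned by empirical Bayes. (A)~In high dimension, it converges to probit regression on the soft label followed by mean imputation, and its error can approach one. (B)~A lower bound on the length scale makes it consistent. (C)~Without that bound, a perfect teacher reduces it to the nearest-neighbor rule.

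Several questions remain. Theorem~\ref{thm:main} lets the sample size grow before the dimension and gives no rate, so it does not quantify the bias in $\rho$ seen in the two-dimensional experiment of~\cite{kss}. We have not treated a tuned amplitude, nonuniform inputs, or expectation propagation. It would also be useful to know when the restricted method of Theorem~\ref{thm:floor} converges faster than standard GPC.

\appendix

\section{Proof of Lemma~\ref{lem:spec}}

By interlacing, it suffices to treat $K^+$. Replacing one input changes $K^+$ by a matrix of rank at most two, so it changes the number of exceptional eigenvalues by at most four. By McDiarmid's inequality and a union bound over the grid, it is enough to bound the expectation of this number at each grid point. We take $\delta=Cd^{-1/12}$.

For $l>l_n$, use~\eqref{eq:part} with $r=n^{-3/(4d)}$ and $\lambda=\delta$. For $A=d$, use
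\begin{equation}\label{eq:square}
n\int_{\R^d}k(x,x')^2\,dx'=\kappa A2^{-d/2},
\end{equation}
which gives $\E\|K^+-\kappa I\|_{\rm F}^2\le4n\kappa d2^{-d/2}$.

For the remaining $l\le l_n$, periodize the kernel. By Poisson summation,
\[
\sum_{j\in\mathbb Z^d}k(x+j,x')=\frac1n\sum_{j\in\mathbb Z^d}\lambda_je^{2\pi\mathrm i\,j^\top(x-x')},\qquad
\lambda_j=Ae^{-2\pi^2l^2\|j\|^2}.
\]
If both inputs are at least $\sqrt{l_n}$ from the boundary, periodization changes their entry by at most $C_de^{-2/l_n}$, where $C_d$ depends only on $d$. The expected fraction of other inputs is at most $2d\sqrt{l_n}$. For $n(d)$ large, periodization is thus a perturbation of negligible rank plus one of negligible norm. We split the series at the level $\zeta=d^{-1/4}$.

The frequencies with $\lambda_j>\zeta$ exist only if $u=\log(A/\zeta)>0$. They lie in a ball of volume
\[
\frac{(u/(2\pi l^2))^{d/2}}{\Gamma(d/2+1)}
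=\frac{\kappa n}{\zeta}\cdot\frac{e^{-u}u^{d/2}}{\Gamma(d/2+1)}
\le\frac{\kappa n}{\zeta\sqrt{\pi d}}\le\kappa\zeta n.
\]
Here we maximized over $u$ and used Stirling's formula, so the bound is uniform in $l$. The number of lattice points in a ball is at most twice its volume plus $C_d$. This part of the matrix therefore has rank at most $2\kappa\zeta n+C_d$.

The other part has the constant diagonal $\nu'=n^{-1}\sum_{\lambda_j\le\zeta}\lambda_j\le\kappa+o(1)$. By Parseval's identity, each off-diagonal entry has mean square
\[
n^{-2}\sum_{\lambda_j\le\zeta}\lambda_j^2\le\zeta\nu'/n.
\]
So the expected number of its eigenvalues farther than $\zeta^{1/3}$ from $\nu'$ is at most $4\nu'\zeta^{1/3}n$. The rank and Weyl inequalities complete the proof, with $\nu_l=\min\{\nu',\kappa\}$. \qed

\section{Proof of Lemma~\ref{lem:eig}}

By linearity, assume that $0\le h\le1$, and extend $h$ by zero outside the cube. Put $R_i(l)=\sum_{j\ne i}k(x_i,x_j)h(x_j)$, and let $\varphi_l$ be the density of $\N(0,l^2I)$. Given $x_i$, the sum $R_i(l)$ has mean $(1-1/n)A(\varphi_l*h)(x_i)$. By~\eqref{eq:square}, its variance is at most $\kappa A2^{-d/2}$.

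Fix a small $\epsilon>0$, and consider the length scales $l\le2l_n$ with $A\in\{e^{\epsilon j}:j\in\mathbb Z\}$. The sum of $A/(1+A)^2$ over these values is at most $C/\epsilon$. Taking the supremum over them, we get
\[
\E\sup_l\frac{(R_i(l)-Ah(x_i))^2}{(1+A)^2}
\le\frac{C2^{-d/2}}{\epsilon}+\frac{C}{n^2}+C\int_{[0,1]^d}\sup_{l\le2l_n}|\varphi_l*h-h|^2\,dx.
\]
For each $d$, the integral tends to zero as $n\to\infty$, by Lebesgue differentiation and bounded convergence. Since $R_i(l)$ is nondecreasing in $l$, passing to intermediate length scales adds only $O(\epsilon)$ to the normalized error. Sum over $i$, use Markov's inequality, and let $\epsilon\to0$. The second claim follows on multiplying by $(K+I)^{-1}/(1+\kappa+A)$. \qed

\section{Proof of Lemma~\ref{lem:sub}}

Let $\Psi_x(b)=\E[\ell(y(\beta\ts+b))|x]$. Then $\Psi_x(0)\le\ell(-B)$ and $\Psi_x(b)\ge\eta_0\ell(B-|b|)$. Choose $R$ with $\eta_0\ell(B-R)\ge\ell(-B)+1$. It follows that $|b_\beta(x)|\le R$. Implicit differentiation gives $|\partial b_\beta/\partial\beta|=|\E[\ts\ell''|x]|/\E[\ell''|x]\le B$.

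We use the following counting fact~\cite[Chapter~13]{dgl}. The sets on which the members of a $p$-dimensional space of functions are positive form a class of VC dimension at most $p$. On $O(n)$ points, and with $p=o(n)$, there are therefore only $e^{o(n)}$ such sets.

(i) The unit sphere of $U$ has a $1/2$-net of at most $5^{\dim U}$ points. Apply Hoeffding's inequality to the inner product with each of them, conditionally on $X$.

(ii) Let $M=\ell(-B-R)$ and $\ell_M=\min\{\ell,M\}$. For $|b|\le R$, the truncation is inactive and $\Psi_x''\ge c$. For $|b|>R$, the truncated risk is at least $\eta_0\ell(B-R)\ge\Psi_x(0)+1$. Hence, for every $b$,
\begin{equation}\label{eq:trunc}
\E[\ell_M(y(\beta\ts+b))|x]\ge\Psi_x(b_\beta(x))+c\min\{1,(b-b_\beta(x))^2\}.
\end{equation}

Fix $\epsilon>0$. Finitely many thresholds $c_j$ divide $\R$ into intervals on which each function $b\mapsto\ell_M(y(\beta\ts+b))$ varies by at most $\epsilon$. By the counting fact, the signs of $(u_i-c_j)_{i,j}$ take only $e^{o(n)}$ patterns as $u$ ranges over all the subspaces. Apply Hoeffding's inequality, given $X$, to one representative of each pattern and to a finite net of values of $\beta$. This shows that $\sum_i\ell_M(y_i(\beta\ts_i+u_i))$ is within $o(n)$ of its conditional mean, uniformly in $u$ and $\beta$.

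We combine this with~\eqref{eq:trunc} and the law of large numbers, which is uniform in $\beta$ by the Lipschitz property. For $t=\beta\tbs+u$, we obtain
\[
\sum_i\ell_M(y_it_i)\ge n\psi(\beta)+c\sum_i\min\{1,(t_i-t_i^\beta)^2\}-o(n).
\]
All summands are Lipschitz in $t_i$, so the same bound holds for $t\approx\beta\tbs+u$. Finally, $\ell''\le1$ and $(\ell')^2\le2\ell$ imply
\[
\big(\ell'(y_it_i)-\ell'(y_it_i^\beta)\big)^2\le C\min\{1,(t_i-t_i^\beta)^2\}+C(\ell-\ell_M)(y_it_i).
\]
Adding $\sum_i(\ell-\ell_M)(y_it_i)$ to the previous bound proves (ii).

(iii) Given the unordered set of $2n$ inputs, the training inputs form a uniformly random half of it. For fixed $\epsilon>0$, there are $e^{o(n)}$ sets of the form $\{i:v_i>\epsilon\}$ with $v$ in one of the subspaces. By Hoeffding's inequality for sampling without replacement, each of these sets is split evenly between the two halves, up to $o(n)$ and uniformly over the sets. Apply this to $v$ and to $-v$. \qed

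\end{document}
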